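# How Much Seasoning Can a Generative Model Take? Exact Wasserstein Rates for Lipschitz Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained generative model can be refined by reweighting it with a discriminator. Husain, De Bortoli and Nock bound the error of the result through the Rademacher complexity of the discriminator set. We determine how far their bound can be improved for Kullback–Leibler refinement with $\lambda$-Lipschitz discriminators on the torus of dimension $d\ge4$, where it never certifies a Wasserstein error below order $n^{-1/d}$. If the model and the data have $\varepsilon$-Lipschitz log-densities, with $\varepsilon\le1$ and $4\le\lambda\le n^{1/d}$, then the worst-case error is, up to logarithms,
$$\varepsilon\lambda^{-1}n^{-1/d}+\lambda^{(d-2)/4}n^{-(d+2)/(4d)}+\lambda n^{-2/d}.$$
For a fixed discriminator set the Rademacher rate is therefore attained, but it is a bias, and enlarging the set reduces it. With the best $\lambda$, refinement is minimax optimal up to logarithms in dimensions four, five and six. From dimension seven onwards its best rate is $n^{-3/(2d)}$, polynomially worse than the minimax rate $n^{-2/(d+2)}$.

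## 1 Introduction

Discriminators are used both to train generative models and to correct them after training (Cranko and Nock, 2019; Kim et al., 2022). Husain, De Bortoli and Nock (2026) derive such corrections from strong duality for $f$-divergences. Given a model $\mu$ and the empirical measure $\hat P$ of $n$ draws from $P$, they fit a discriminator $h$ in a convex set $\mathcal H$ and reweight $\mu$ by $f'^{-1}(h)$. For the refined model $\mu^{\mathcal H}$ they give the high-probability bound
$$d_{\mathcal H}(P,\mu^{\mathcal H})\le \mathsf D_{f,\mathcal H}(\hat P,\mu)-\mathsf I_f(\mu^{\mathcal H}:\mu)+\mathscr R_n(\mathcal H)+O\big(\|\mathcal H\|n^{-1/2}\big).\tag{1}$$
Here $d_{\mathcal H}$ is the integral probability metric of $\mathcal H$ and $\mathscr R_n$ is its Rademacher complexity. The first two terms together equal $d_{\mathcal H}(\hat P,\mu^{\mathcal H})\ge0$, so (1) promises no more than one gets by returning the training set. We ask whether this limitation belongs to the method or to its analysis.

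We answer the question for the set of $\lambda$-Lipschitz functions. Its metric is $\lambda W_1$, and its Rademacher complexity, modulo constant functions, has order $\lambda n^{-1/d}$. Thus (1) stops at $W_1$ error $n^{-1/d}$ for every $\lambda$. We prove three results.

▷ **(Theorem 1)** Upper and lower bounds on the error of the refined model. They match up to logarithms, jointly in the sample size, the size of the discriminator set and the regularity of the densities.

▷ **(Theorem 2)** Lower bounds for individual models, without logarithms. For uniform data and fixed $\lambda$, every imperfect model in our class keeps a bias of order $n^{-1/d}$.

▷ **(Theorem 3)** The best rate over all $\lambda$. It beats (1) by a power of $n$ in every dimension $d\ge4$, and its exponent is minimax optimal exactly when $d\le6$.

## 2 Related Work

We first discuss statistical results on discriminators and Lipschitz estimators, and then the work behind our proofs.

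Bounds of type (1) for GANs appear in Zhang et al. (2017). The refined measure is also the intermediate measure of the regularized divergences of Birrell et al. (2022) and Terjék (2021). The minimax $W_1$ rate for Lipschitz densities is $n^{-2/(d+2)}$ (Liang, 2021; Niles-Weed and Berthet, 2022), and explicit smoothing attains it.

Empirical risk minimization over large classes can be suboptimal (Birgé and Massart, 1993), and Kur, Putterman and Rakhlin (2023) trace such failures to bias. The closest results to ours concern Lipschitz least squares with a fixed Lipschitz constant. Peng (2026) finds its sup-norm rates. Wang (2026) finds its worst-case squared risk and bounds its bias from below at particular regression functions, which is the nearest antecedent of Theorem 2(a). Estimates in those norms cannot give our upper bounds, since even the minimax $L^2$ error $n^{-1/(d+2)}$ exceeds $n^{-1/d}$. We know of no earlier $W_1$ rate below $n^{-1/d}$ for the refined model.

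We use the cell structure of semi-discrete $W_1$ transport (Hartmann and Schuhmacher, 2017) and a comparison principle of the kind proved by Jacobs, Kim and Tong (2022). Lemma 3 is an analogue, for the distance cost, of the strong convexity estimates of Delalande and Mérigot (2023). Combining a Poincaré inequality with Green-function estimates is a standard idea in stochastic homogenization (Gloria and Otto, 2011). Feng (2026) develops a version of it for the quadratic matching cost in dimensions $d\ge5$. Our truncations and exponential weights adapt the classical methods of De Giorgi, Stampacchia and Agmon.

## 3 Preliminaries

**Notation.** Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge4$, geodesic distance $|x-y|$ and uniform law $U$. Let $\mathcal H_\lambda$ be the set of $\lambda$-Lipschitz functions on $\Omega$. For $0\le\varepsilon\le1$, let $\mathcal P_\varepsilon$ be the set of probability densities whose logarithm lies in $\mathcal H_\varepsilon$.

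Constants $c,C>0$ depend only on $d$, and $n$ is large in terms of $d$. We write $X\preceq Y$ if $X\le(\log n)^CY$, and $X\approx Y$ if $X\preceq Y\preceq X$. Two lengths occur throughout:
$$r=n^{-1/d},\qquad b=\sqrt{r/\lambda}.$$

**The refined model.** For $f(t)=t\log t$, the construction of Husain et al. (2026) reads
$$\mu^\lambda=e^{h}\mu,\qquad h=\operatorname*{argmax}_{g\in\mathcal H_\lambda}\Big\{\int g\,d\hat P-\int e^g\,d\mu\Big\}.\tag{2}$$
Equivalently, $\mu^\lambda$ minimizes $\lambda W_1(\hat P,Q)+\mathrm{KL}(Q:\mu)$ over probability measures $Q$. We study
$$\mathsf{Err}(\lambda,\varepsilon)=\sup_{\mu,P\in\mathcal P_\varepsilon}\mathbb E\,W_1(P,\mu^\lambda).$$
For $\lambda\ge2$, the function $\log(dP/d\mu)$ belongs to $\mathcal H_\lambda$, so all of this error is caused by sampling.

## 4 How much to season

### 4.1 Ingredients from optimal transport

The optimal discriminator is a maximum of cones of slope $\lambda$, one at each sample point. The cones divide $\Omega$ into cells, each of $\mu^\lambda$-mass $1/n$. A new sample point takes mass from its neighbours, which take mass from theirs. We prove that this disturbance travels a distance of at most about $b$.

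A heuristic explains the exponents, although no proof relies on it. For $\mu=U$, the refined density behaves like the solution of $\rho-b^2\nabla^2\rho=\hat P$. Refinement thus resembles kernel smoothing at bandwidth $b$, with a kernel whose singularity $|x|^{2-d}$ is cut off at the sample spacing $r$. This singularity belongs locally to $H^{-1}$ exactly when $d<6$.

### 4.2 Exact generalization rates for refined models

**Theorem 1.** *Uniformly over $0\le\varepsilon\le1$ and $4\le\lambda\le n^{1/d}$,*
$$\mathsf{Err}(\lambda,\varepsilon)\approx\varepsilon b^2+n^{-1/2}b^{1-d/2}+\lambda r^2.\tag{3}$$

*Proof.* (Sketch; see Section 6.5.) A growth inequality for the discriminator objective bounds the effect of adding sample points. A martingale argument then shows that all cells have radius $\preceq r$, which localizes the effect of one point at scale $b$. These estimates control the fluctuations from both sides. The bias is bounded by comparison with constant densities, for which it vanishes by symmetry. ∎

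The first and third terms also have lower bounds for individual models.

**Theorem 2.** *Let $\mu=e^u\in\mathcal P_1$.*

*(a) If $P=U$, $\mu\ne U$ and $0<\lambda\le n^{1/(2d)}$, then*
$$\mathbb E\,W_1(U,\mu^\lambda)\ge W_1(U,\mathbb E\mu^\lambda)\ge c\,\frac{\min_{t\in\mathbb R}\|u-t\|_1^2}{\operatorname{Lip}(u)}\,\min\{1,r/\lambda\}.$$

*(b) If $P\in\mathcal P_1$ and $\lambda\ge4$, then almost surely*
$$c\min\{\lambda r^2,r\}\le W_1(P,\mu^\lambda)\le4W_1(P,\hat P).$$

*Proof.* (Sketch; see Section 6.3.) Correcting $\mu$ requires tilting the discriminator, and the growth inequality gives the cost of this tilt. For the lower bound in (b), the cones force the density to oscillate inside the cells. ∎

Each term of (3) has its own interpretation.

**First term.** For fixed $\lambda$, this is the Rademacher rate multiplied by $\varepsilon$, which is the order of the worst-case error before refinement. By Theorem 2(a), averaging independent refinements does not remove it. It decreases when the discriminator set grows.

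**Second term.** This is the noise of a kernel estimator with bandwidth $b$. Its ratio to the third term is $(\lambda r)^{(d-6)/4}$, so it is the larger of the two when $d<6$.

**Third term.** This is the cost of the peaks at the sample points. Taking $\varepsilon=0$ and fixed $\lambda\ge4$, we find that refining the perfect model $\mu=P=U$ creates an error
$$\mathbb E\,W_1(U,U^\lambda)\approx\begin{cases}n^{-(d+2)/(4d)},&4\le d\le6,\\ n^{-2/d},&d\ge6.\end{cases}$$
For $d\ge6$, this is the square of the Rademacher rate.

### 4.3 Seasoning to taste

**Theorem 3.** *We have*
$$\inf_{\lambda>0}\mathsf{Err}(\lambda,1)\approx\begin{cases}n^{-2/(d+2)},&4\le d\le6,\\ n^{-3/(2d)},&d\ge6.\end{cases}$$
*These rates are attained at $\lambda=n^{(d-2)/(d(d+2))}$ and $\lambda=n^{1/(2d)}$, respectively. The minimax error over all procedures that see $\mu$ and the sample has order $n^{-2/(d+2)}$. Moreover, for $P=U$ and every fixed $\mu\in\mathcal P_1\setminus\{U\}$, there is $c_\mu>0$ such that*
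$$\inf_{\lambda>0}\mathbb E\,W_1(U,\mu^\lambda)\ge c_\mu n^{-3/(2d)}.$$

The proof is in Section 6.6. For $d\ge7$, refinement is therefore suboptimal even if $\lambda$ is chosen with knowledge of both $\mu$ and $P$.

## 5 Conclusion

The Rademacher rate in (1) is attained for a fixed Lipschitz discriminator set, but it does not describe the trade-off in choosing that set. The best Lipschitz constant grows polynomially with $n$, although $\mathcal H_2$ already contains the true log-density ratio. Theorem 3 gives the full extent of the resulting improvement.

We have not optimized the logarithms, and we treat only the Kullback–Leibler generator on the torus. Dimension three remains open, because the proof of Lemma 5 uses $d/2\le d-2$.

## 6 Appendix

### 6.1 Notation

Put $L=\log n$. The symbol $\Lambda$ denotes a factor $L^C$ that may change between occurrences. A quantity is *negligible* if it is at most $e^{-cL^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

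Integrals with no indicated measure are Lebesgue integrals, and $\sigma(\phi)=\int\phi\,d\sigma$. Let $\|\sigma\|_*$ and $\|\sigma\|_{-1}$ be the suprema of $\sigma(\phi)$ over mean-zero $\phi$ with $\operatorname{Lip}(\phi)\le1$ and with $\|\nabla\phi\|_2\le1$, respectively. Then $W_1(P,Q)=\|P-Q\|_*$, and the Sobolev inequality gives
$$\|\sigma\|_*\le\|\sigma\|_{-1}\le C\|\sigma\|_{2d/(d+2)}.$$
Let $\vartheta_s$ be a standard smooth, even mollifier supported in $B(0,s)$.

A *configuration* is a measure $\nu=n^{-1}\sum_{i\le m}\delta_{x_i}$ with distinct *sites* $x_i$. Given $u$ with $|u|\le\sqrt d$ and $\operatorname{Lip}(u)\le1$, the *solution* for $(\nu,u)$ is the maximizer $h$ of $\nu(h)-\int e^{u+h}$ over $\mathcal H_\lambda$. We write $\rho=e^{u+h}$. For the empty configuration, set $h=\rho=0$. Primes refer to a second solution with the same $\lambda$, and $w=h'-h$.

Partition $\Omega$ into congruent cubes $Q$ of volume between $L^2/n$ and $2L^2/n$. Call $\nu$ *regular* if $C_0^{-1}\le\nu(Q)/|Q|\le C_0$ for all $Q$, where $C_0=3e^{\sqrt d}$. Suppose $|\log p|\le\sqrt d$, as holds for $p\in\mathcal P_1$. By Chernoff's bound, a Poisson configuration of intensity $np$ is w.o.p. regular, and remains so when any one site is added. The same holds for $\hat P$.

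For $m\geq1$ we have $\int\rho=m/n$, and $\log\rho$ is $(\lambda+1)$-Lipschitz. Hence $\|h\|_\infty$ and $\|\rho\|_\infty$ are bounded by polynomials in $n,m,\lambda$. When $\lambda\le n$, Cauchy–Schwarz shows that events of negligible probability contribute negligibly to the expectations below. We omit these contributions.

Write $D_yG=G(\nu+\delta_y/n)-G(\nu)$. For a Poisson configuration of intensity $np$, the Mecke formula and the Poincaré inequality (Last and Penrose, 2017) give
$$\operatorname{Cov}\Big(G,\sum_ig(x_i)\Big)=\int g(y)\,\mathbb ED_yG\;np(y)\,dy,\qquad \operatorname{Var}G\le\int\mathbb E|D_yG|^2\,np(y)\,dy.\tag{4}$$

### 6.2 The optimal discriminator

In this subsection $\lambda>0$ is arbitrary and configurations are nonempty.

**Lemma 1.** *The solution exists and is unique, and $h=\max_ih_i$ with $h_i=h(x_i)-\lambda|\cdot-x_i|$. Let $Tx$ be the first site attaining the maximum at $x$. Then $T_\#\rho=\nu$, and $V\circ T\le V$ whenever $h+V\in\mathcal H_\lambda$.*

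*For two solutions, $w\circ T\le w\le w\circ T'$, and every continuous $V$ satisfies*
$$\int(V-V\circ T)\rho+\int(V\circ T'-V)\rho'+\int V(\rho'-\rho)=(\nu'-\nu)(V).\tag{5}$$
*If $\nu'\ge\nu$, then $w\ge-\|u'-u\|_\infty$.*

*Proof.* Optimize the additive constant and apply Arzelà–Ascoli to get existence. Strict concavity gives uniqueness. The function $\max_ih_i$ lies below $h$ and agrees with it at the sites, so optimality forces equality.

The vector $a=(h(x_i))_i$ therefore maximizes
$$\frac1n\sum_ia_i-\int\exp\big(u+\max_i\{a_i-\lambda|\cdot-x_i|\}\big)$$
over $\mathbb R^m$. Indeed, this expression is at most the original objective evaluated at the maximum of the cones. Distinct cones tie on a null set, so differentiating in $a_i$ gives $\rho(T=x_i)=1/n$.

If $h+V\in\mathcal H_\lambda$, then $(h+V)(Tx)-(h+V)(x)\le\lambda|x-Tx|=h(Tx)-h(x)$, so $V\circ T\le V$. Applying this to both solutions gives the inequalities for $w$. Identity (5) follows from the two push-forward relations.

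Finally, take $V=\min\{w+\|u'-u\|_\infty,0\}$ in (5). The first two terms are nonnegative, and the right side is nonpositive. Where $V<0$ we have $\rho'<\rho$, so the third term is positive unless $V=0$. ∎

For two solutions we will write
$$\Delta=w\circ T'-w\circ T\ge0,\qquad\Theta(x)=|T'x-Tx|.$$

**Lemma 2.** *If $\nu$ is regular and $\lambda r\le L^{-2}$, then $|h|\le C$. In particular, $c\le\rho\le C$.*

*Proof.* The oscillation of $h$ on a cube is at most $C\lambda rL^{2/d}\le1/L$. Since $h\circ T\ge h$, we have $\rho(h>t)\le\nu(h>t)$ and $\nu(h<-t)\le\rho(h<-t)$. Regularity gives
$$e^t|\{h>t\}|\le C|\{h>t-1/L\}|,\qquad|\{h<-t-1/L\}|\le Ce^{-t}|\{h<-t\}|.$$
Once $t$ exceeds a constant, each step of size $1/L$ divides both volumes by at least $e$. After $\lceil L\rceil$ steps they are smaller than the volume of a cube. After one more step both sets are empty. ∎

**Lemma 3 (Growth).** *Let $h+V\in\mathcal H_\lambda$ and $g=V-V\circ T$. Let $N(x)$ be one plus the number of sites within $4r$ of $x$. For $|z|\le r$,*
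$$|V(x+z)-V(x)|^2\le32\,\lambda r\,N(x)\int_0^1g(x+tz)\,dt.$$

*Proof.* Lift the sites and cones to $\mathbb R^d$. For $s\in[-r,2r]$ put $\gamma(s)=x+sz/|z|$ and
$$\Psi(s)=\lambda\sum_{|x_i-x|\le3r}|\gamma(s)-x_i|+\frac{\lambda s^2}{2r}.$$
Every $h_i\circ\gamma+\Psi$ is convex. For a site in the sum, its distance term cancels. Any other site stays at distance at least $r$ from $\gamma$, so its distance function has second derivative at most $1/r$. Hence $H=h\circ\gamma+\Psi$ is convex, and it is $3\lambda N$-Lipschitz, where $N=N(x)$.

Fix $0<\delta\le r$ and $0\le s\le|z|$. Let $h_i$ be the active cone at $\gamma(s)$ corresponding to $T\gamma(s)$. The Lipschitz bound on $h+V$ gives $h+V\ge h_i+V(x_i)$. Therefore
$$\begin{aligned}V(\gamma(s))-V(\gamma(s+\delta))&\le g(\gamma(s))+(h-h_i)(\gamma(s+\delta))\\&\le g(\gamma(s))+H(s+\delta)-2H(s)+H(s-\delta).\end{aligned}$$
The last step holds because $h_i\circ\gamma+\Psi$ is a convex minorant of $H$ that touches it at $s$.

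Integrate over $s\in[0,|z|]$ and put $a=V(x)-V(x+z)$. The left side is at least $\delta a-2\lambda\delta^2$, since $V$ is $2\lambda$-Lipschitz. The second differences integrate to at most $6\lambda N\delta^2$. Thus
$$\delta a\le\int_0^{|z|}g(\gamma(s))\,ds+8\lambda N\delta^2.$$
If $a>0$, take $\delta=a/(16\lambda N)\le r$. If $a<0$, reverse the segment; the sites used then still lie within $4r$ of $x$. ∎

### 6.3 Proof of Theorem 2

**Part (a).** Let $\rho$ correspond to $(\nu,0)$ and $\rho'$ to $(\nu,u)$. Taking $V=w$ in (5) gives
$$\int(w-w\circ T)\rho+\int(w\circ T'-w)\rho'+\int(w+u)(\rho'-\rho)=\int u(\rho'-\rho).$$
All three terms on the left are nonnegative, because $w+u=\log(\rho'/\rho)$. Under the hypotheses of Lemma 2, it follows that
$$\mathcal Q:=\int\Delta+\|w+u\|_2^2\le C\int u(\rho'-\rho).\tag{6}$$

Now take $\nu=\hat P$. These hypotheses hold w.o.p., and $\int N\le C$. Lemma 3 and Cauchy–Schwarz give $\|w(\cdot+z)-w\|_1\le C(\lambda r\mathcal Q)^{1/2}$ for $|z|\le r$. Every translation of $\Omega$ is a sum of at most $C/r$ such translations, so $\|w-\int w\|_1\le Cb^{-1}\mathcal Q^{1/2}$. Consequently
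$$\alpha:=\min_t\|u-t\|_1\le C(1+b^{-1})\mathcal Q^{1/2}.$$
Thus $\int u(\rho'-\rho)$ is always nonnegative, and w.o.p. it is at least $c\alpha^2\min\{1,b^2\}$. Translation invariance gives $\mathbb E\rho=1$. Taking expectations and dividing by $\operatorname{Lip}(u)$ proves the bound on $W_1(U,\mathbb E\mu^\lambda)$. The other inequality is Jensen's.

**Part (b).** Write $P=p=e^v$ and $\rho=\mu^\lambda$. Put $g=v-u$ and $q=h-g=\log(\rho/p)$. Then $\operatorname{Lip}(g)\le\lambda/2$ and $(P-\rho)(q)\le0$. Hence
$$\begin{aligned}\lambda W_1(\hat P,\rho)&\le\lambda\int|x-Tx|\rho=(\hat P-\rho)(h)\\&=(\hat P-P)(q)+(P-\rho)(q)+(\hat P-\rho)(g)\\&\le\tfrac32\lambda W_1(\hat P,P)+\tfrac12\lambda W_1(\hat P,\rho).\end{aligned}$$
The triangle inequality gives the upper bound.

The cell $C_i=\{h=h_i\}$ contains every shortest path from one of its points to $x_i$. Let $t_i(\theta)$ be its radial function about $x_i$. Along each ray of the cell, $q$ decreases at rate at least $\lambda/2$. Polar coordinates and Hölder's inequality give
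$$|\{|q|\le s\}|\le\frac{4s}\lambda\sum_i\int t_i(\theta)^{d-1}d\theta\le\frac{Cs}\lambda\sum_i|C_i|^{1-1/d}\le\frac{Cs}{\lambda r}.$$
This is at most $1/2$ for $s=c\min\{\lambda r,1\}$. Let $\phi$ be $q$ clipped to $[-s,s]$ and divided by $2\lambda$. It is 1-Lipschitz, and $\phi(\rho-p)$ is nonnegative everywhere and at least $cs^2/\lambda$ on $\{|q|>s\}$. So
$$W_1(P,\rho)\ge c\min\{\lambda r^2,1/\lambda\},$$
which suffices when $\lambda r$ is bounded by a constant.

The function $\log\rho$ also decreases at rate at least $\lambda/2$ along rays. Given the site and direction, the law of $|x-Tx|$ under $\rho$ is therefore stochastically dominated by the Gamma law with shape $d$ and rate $\lambda/2$. Thus $W_1(\hat P,\rho)\le2d/\lambda$. Also $W_1(P,\hat P)\ge cr$, because $n$ balls of radius $2cr$ carry at most half of $P$. The triangle inequality finishes the proof when $\lambda r$ exceeds a large constant. ∎

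### 6.4 The effect of additional sample points

Throughout this subsection, assume
$$\lambda\ge4,\qquad\lambda r\le L^{-A},\qquad\varepsilon/\lambda\le L^{-A},\tag{7}$$
where $A=A(d)\ge2$ is fixed at the end of the proof of Lemma 5. In particular, $r\le b\le\sqrt r$. Note that $\lambda r=r^2/b^2$.

Call a configuration $\eta$ *sparse* if every ball of radius $s\in[r,b]$ contains at most $L^3(s/r)^{d-2}$ of its sites. A single site is sparse.

A Poisson or i.i.d. configuration is sparse w.o.p. if its expected count in every ball of radius $s\in[r,4b]$ is at most $CL^2(s/r)^{d-2}$. This follows from Chernoff's bound and a union bound over dyadic radii and an $r$-net of centres.

**Lemma 4.** *Let $\nu$ be regular, $\eta$ sparse, $\nu'=\nu+\eta$ and $u'=u$. Then $0\le w\preceq\lambda r$. If $\eta$ has one site, then also*
$$\|w\|_1\le C/n,\qquad\|w\|_{d/(d-2)}\preceq1/(nb^2).$$

*Proof.* Lemma 1 gives $w\ge0$, and Lemma 2 gives $\rho'-\rho\ge cw$. Put $\mathcal E(V)=\sup_{|z|\le r}\|V(\cdot+z)-V\|_2^2$.

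For $t\ge0$ and $\tau>0$, take $V=\min\{(w-t)_+,\tau\}$. Then $h+V=\min\{\max\{h,h'-t\},h+\tau\}$ belongs to $\mathcal H_\lambda$. Since $N\le CL^2$, Lemma 3 and (5) yield
$$\mathcal E(V)+\lambda r\|V\|_2^2\preceq\lambda r\,\eta(V)\le\lambda r\,\tau\,\eta(w>t).\tag{8}$$

Let $V_s(x)$ be the average of $V$ over $B(x,s)$. By Jensen's inequality,
$$|V_s(x)-V_{2s}(x)|^2\le Cs^{-2d}\int_{B(x,s)}\int_{|z|\le3s}|V(y+z)-V(y)|^2\,dz\,dy.$$
For $s\in[r,b]$ and $|z|\le3s$, we have $\|V(\cdot+z)-V\|_2^2\le C(s/r)^2\mathcal E(V)$ and $\eta(B(y,s))\le L^3r^2s^{d-2}$. Integrating against $\eta$ gives $\eta(|V_s-V_{2s}|^2)\preceq\mathcal E(V)$. Similarly, $\eta(V_s^2)\preceq\lambda r\|V\|_2^2$ for $b/2<s\le b$. Summing over the $O(L)$ dyadic scales,
$$\eta(V_r^2)\preceq\mathcal E(V)+\lambda r\|V\|_2^2.$$

Since $V_r=\tau$ wherever $w>t+\tau+2\lambda r$, inequality (8) implies
$$\eta(w>t+\tau+2\lambda r)\le\frac{\Lambda\lambda r}\tau\,\eta(w>t).$$
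Take $\tau=2\Lambda\lambda r$. Sparsity gives $\eta(\Omega)\le CL^3$, so after $O(L)$ iterations we reach $t\preceq\lambda r$ with $\eta(w>t)<1/n$. This mass is then zero, and (8) gives $w\le t$.

Suppose now that $\eta$ has one site. The bound on $\|w\|_1$ follows from $\int(\rho'-\rho)=1/n$. Put $\beta=1/(nb^2)=\lambda r^{d-1}$, $V=\min\{w,\tau\}$ and $\bar V=V*\vartheta_r$. By (8),
$$r^{-2}\|V-\bar V\|_2^2+\|\nabla\bar V\|_2^2+\|\bar V\|_2^2\preceq\beta\tau.$$
The Sobolev and Chebyshev inequalities give
$$|\{w>\tau\}|\preceq(\beta/\tau)^{d/(d-2)}+r^2\beta/\tau.$$
Only $\tau\preceq\lambda r$ matters, and in this range $r^2\preceq(\beta/\tau)^{2/(d-2)}$. The first term therefore absorbs the second. Integrating this tail bound from $\beta$ to $\|w\|_\infty$ proves the last claim. ∎

**Lemma 5 (Cells are small).** *Let $u$ and $\log p$ be $\varepsilon$-Lipschitz and bounded by $\sqrt d$ in absolute value. Let $\nu$ be Poisson with intensity $np$. There is $R=L^Cr$ such that, w.o.p., $\sup_x|x-Tx|\le R$, and the same holds after adding any one site.*

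*Proof.* **Step 1: concentration.** Fix $x$ and let $G=h(x)$. Give the sites independent uniform arrival times in $[0,1]$, with filtration $\mathcal F_t$. By the Poisson martingale representation (Last and Penrose, 2011), $G-\mathbb EG$ is the compensated Poisson integral of
$$\psi_t(y)=\mathbb E[D_yG\mid\mathcal F_{t-}].$$
Its jumps are values of $\psi$, and its predictable quadratic variation is $\int_0^1\int\psi_t^2\,np\,dy\,dt$.

Let $\pi_t$ be the conditional probability, given $\mathcal F_{t-}$, that $\nu$ is not regular. By Doob's inequality, $\sup_t\pi_t\le\sqrt{\pi_0}$ w.o.p. Fix $t<1$ and condition on a past with $\pi_t\le\sqrt{\pi_0}$. Such a past has at most $C_0n$ sites, so exceptional events also contribute negligibly to conditional expectations. Lemma 4 gives $|\psi_t|\preceq\lambda r$.

Let $S\subset\Omega$ be measurable, with $k=(1-t)\int_Snp>0$. Represent the future sites in $S$ as $Y_1,\dots,Y_Z$, where $Z$ is Poisson with mean $k$ and the $Y_i$ are i.i.d. with density proportional to $p1_S$. Replace $Z$ by an independent copy $\tilde Z$, keeping everything else fixed, and call the resulting value $\tilde G$.

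Both configurations are regular w.o.p. One is obtained from the other by adding $|Z-\tilde Z|$ i.i.d. sites, and $|Z-\tilde Z|\le L^2+L\sqrt k$ w.o.p. Each added site falls in a given ball of radius $s\ge r$ with probability at most
$$\min\{1,C(s/r)^d/k\}\le\min\{1,C(s/r)^{d/2}k^{-1/2}\}.$$
Given such $Z,\tilde Z$, the expected count in the ball is at most $L^2+CL(s/r)^{d/2}$. Since $d/2\le d-2$, the added configuration is sparse w.o.p. Lemma 4 now gives $\mathbb E(G-\tilde G)^2\preceq(\lambda r)^2$. By (4), applied to the future,
$$(1-t)\Big|\int_S\psi_t\,np\Big|=|\operatorname{Cov}(G,Z)|=\tfrac12\big|\mathbb E(G-\tilde G)(Z-\tilde Z)\big|\preceq\lambda r\sqrt k.$$

Choose $S=\{\psi_t>\tau\}$ and then $S=\{\psi_t<-\tau\}$; both sets are determined by the past. We obtain
$$\int_{|\psi_t|>\tau}np\preceq\frac{(\lambda r)^2}{(1-t)\tau^2}.$$
Integrate this bound against $2\tau\,d\tau$ over $\lambda r/\sqrt n\le\tau\le\Lambda\lambda r$. Smaller values of $\tau$ contribute at most $C(\lambda r)^2$. Together with the uniform bound on $\psi_t$, this yields
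$$\int\psi_t^2\,np\preceq(\lambda r)^2\min\{n,(1-t)^{-1}\}.$$

Set the integrand to zero at times when $\pi_t>\sqrt{\pi_0}$. The resulting martingale $M$ satisfies $M_1=G-\mathbb EG$ w.o.p. Its jumps are at most $a$, and its predictable quadratic variation is at most $a^2$, for a deterministic $a\preceq\lambda r$. Bernstein's inequality for such martingales (van de Geer, 1995) gives
$$\mathbb P(|M_1|>sa)\le2\exp\big(-s^2/(2+2s)\big).$$
Take $s=L^2$ and a union bound over an $r$-net of points $x$. We conclude that $\|h-\mathbb Eh\|_\infty\preceq\lambda r$ w.o.p.

**Step 2: the mean.** Suppose $\varepsilon|z|\le\lambda r$. The function $h(\cdot+z)$ has the law of the solution for $u(\cdot+z)$ and intensity $np(\cdot+z)$. Replacing $u(\cdot+z)$ by $u$ changes that solution by at most $\lambda r$, by Lemma 1.

Start from a Poisson configuration of intensity $n\min\{p,p(\cdot+z)\}$, which is regular w.o.p. Each of the two intensities is reached by adding a Poisson configuration of intensity at most $Cn\lambda r$. These additions are sparse w.o.p., since $\lambda r(s/r)^d\le16(s/r)^{d-2}$ for $s\le4b$. Lemma 4 gives $|\mathbb Eh(x+z)-\mathbb Eh(x)|\preceq\lambda r$.

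**Step 3: the radius.** The first two steps show that, w.o.p.,
$$|h(x)-h(x')|\le\Lambda_1\lambda r\quad\text{whenever }\varepsilon|x-x'|\le\lambda r.$$
Here $\Lambda_1=L^C$ does not depend on $A\ge2$. By Lemma 4, we may enlarge it so that the bound also holds after adding any site. Put $R=2\Lambda_1r$ and fix $A$ with $L^A\ge2\Lambda_1$, so that $\varepsilon R\le\lambda r$. Along a shortest path from $x$ to $Tx$, the function $h$ increases at rate $\lambda$. A segment of length $R$ on this path would contradict the displayed bound. ∎

Call a solution *good* if its configuration is regular and $\sup_x|x-Tx|\le R$.

**Lemma 6.** *For two good solutions and any function $\omega\ge0$, with the convention $0/0=0$,*
$$\int(\omega\circ T)\frac{\Theta^2}\Delta\preceq b^2\nu(\omega),\qquad\int(\omega\circ T')\frac{\Theta^2}\Delta\preceq b^2\nu'(\omega).$$
*Moreover,*
$$\|(\rho'-\rho)-(\nu'-\nu)\|_*\le C\int\Theta+R\|\rho'-\rho\|_1.\tag{9}$$

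*Proof.* For distinct points $x_i,x_j$, let $S_{ij}=\{T=x_i,\ T'=x_j\}$. Both $\Theta$ and $\Delta$ are constant on this set. Put $s_i=|x-x_i|$ and $s_j=|x-x_j|$. For $x\in S_{ij}$ we have $s_i,s_j\le R$, and the Lipschitz bounds give
$$h(x_j)-h(x_i)\le\lambda(s_j-s_i)\le h'(x_j)-h'(x_i).$$
Thus $s_j-s_i$ lies in an interval of length $\Delta/\lambda$.

In the coordinates $(s_i,s_j)$, Lebesgue measure has density $Cs_0^{d-3}s_is_j/\Theta$, where $s_0\le s_i$ is the distance to the line through the two sites. Hence $|S_{ij}|\le CR^d\Delta/(\lambda\Theta)$. Since $\Theta\le2R$,
$$\int_{S_{ij}}\Theta^2/\Delta\le CR^{d+1}/\lambda\preceq b^2/n.$$
By regularity, each site occurs in at most $\Lambda$ nonempty pairs. Summing proves the first two bounds. Inequality (9) follows from the identity
$$\int\phi(\rho'-\rho)-(\nu'-\nu)(\phi)=\int(\phi\circ T-\phi\circ T')\rho+\int(\phi-\phi\circ T')(\rho'-\rho).\qquad∎$$

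**Lemma 7 (Localization).** *Consider two good solutions with $u'=u$ and $\nu'=\nu+\delta_y/n$. Then $\int\Theta\preceq b/n$, and $\int_{|x-y|>\Lambda b}(\Theta+w)$ is negligible for a suitable $\Lambda$.*

*Proof.* Recall that $0\le w\le C$ and $\rho'-\rho\ge cw$. Put $\omega=w+1/n$ and take $V=\log(1+nw)$ in (5). Concavity of the logarithm gives
$$\int\frac\Delta{\omega\circ T'}\le\int(V\circ T'-V\circ T)\le CL/n.$$
Also $\nu'(\omega)\le C/n+\int(w\circ T)\rho\le C/n$, by $w\circ T\le w$ and Lemma 4. Cauchy–Schwarz and Lemma 6 yield $\int\Theta\preceq b/n$.

For the second claim, take instead $\omega=e^{|\cdot-y|/\ell}$ with $\ell\ge R$, and $V=\omega w$. The functions $\omega$, $\omega\circ T$ and $\omega\circ T'$ are comparable, so
$$V\circ T'\ge c\,\omega w,\qquad V\circ T'-V\circ T\ge c\,\omega\Delta-C\ell^{-1}\omega\,\Theta\,(w\circ T).$$
Rewrite (5) as
$$\int(V\circ T'-V\circ T)\rho+\int(V\circ T')(\rho'-\rho)=w(y)/n.$$
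For $I=\int\omega(\Delta+w^2)$, it follows that
$$I\le\frac Cn+\frac C\ell\Big(\int\omega\Delta\Big)^{1/2}\Big(\int\big((\omega w^2)\circ T\big)\frac{\Theta^2}\Delta\Big)^{1/2}\le\frac Cn+\frac{\Lambda b}\ell I.$$
The last step uses Lemma 6 and $\nu(\omega w^2)\le C\int\omega w^2$.

Choose $\ell=\max\{R,2\Lambda b\}\preceq b$, so that $I\le C$. Outside $B(y,L^2\ell)$, the integral of $\Delta+w^2$ is then at most $Ce^{-L^2}$. Cauchy–Schwarz and $\int\Theta^2/\Delta\preceq b^2$ finish the proof. ∎

### 6.5 Proof of Theorem 1

We may replace the sample size by an independent Poisson variable with mean $n$. Indeed, couple the two samples so that one contains the other. By Lemma 1 the refined densities are ordered, so their expected $\|\cdot\|_1$ distance is at most $n^{-1/2}$. This is smaller than the second term of (3) by a power of $n$.

**Upper bound.** If (7) fails, the right side of (3) is at least $L^{-A}r$. The claim then follows from Theorem 2(b) and $\mathbb EW_1(P,\hat P)\le Cr$ (Dudley, 1969). Assume therefore that (7) holds, and let $\nu$ be Poisson with intensity $np$, where $P=p=e^v$. By Lemma 5, each solution considered below is good w.o.p.

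*Step 1: removing the model.* Compare the solutions for $(\nu,0)$ and $(\nu,u)$. Their masses agree, so (6) gives $\mathcal Q\le C\varepsilon\|\rho'-\rho\|_*$.

Lemma 6 and Cauchy–Schwarz give $\int\Theta\preceq b\mathcal Q^{1/2}$, and Lemma 2 gives $\|\rho'-\rho\|_1\le C\mathcal Q^{1/2}$. By (9), $\|\rho'-\rho\|_*\preceq b\mathcal Q^{1/2}$. Combining these bounds,
$$\|\rho'-\rho\|_*\preceq\varepsilon b^2.$$
It remains to treat $u=0$.

*Step 2: fluctuations.* Put $q=2d/(d+2)$. Applying the Poincaré inequality (4) to each Fourier coefficient gives
$$\mathbb E\|\rho-\mathbb E\rho\|_{-1}^2\le Cn\int\mathbb E\|D_y\rho\|_q^2\,dy.$$
W.o.p., $0\le D_y\rho\le Cw$, where $w=D_yh$. We interpolate the bounds of Lemma 4.

If $d\le6$, then $q\le d/(d-2)$, and
$$\|w\|_q\le\|w\|_1^{(6-d)/4}\|w\|_{d/(d-2)}^{(d-2)/4}\preceq n^{-1}b^{1-d/2}.$$
If $d\ge6$, then
$$\|w\|_q^q\le\|w\|_\infty^{q-d/(d-2)}\|w\|_{d/(d-2)}^{d/(d-2)}\preceq(\lambda r)^qr^d,$$
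so $\|w\|_q\preceq n^{-1/2}\lambda r^2$. In both cases,
$$\mathbb E\|\rho-\mathbb E\rho\|_*\preceq n^{-1/2}b^{1-d/2}+\lambda r^2.$$

*Step 3: bias.* Put $\sigma=p-\mathbb E\rho$, so that $\|\nabla\sigma\|_1\le C\lambda$. Let $\phi$ be 1-Lipschitz and $\bar\phi=\phi*\vartheta_r$. Since the mollifier is even,
$$\Big|\int(\phi-\bar\phi)\sigma\Big|=\frac12\Big|\iint\vartheta_r(z)\big(\phi(x+z)-\phi(x)\big)\big(\sigma(x+z)-\sigma(x)\big)\,dx\,dz\Big|\le r^2\|\nabla\sigma\|_1.\tag{10}$$

For a vector field $\xi$, define the transport flux
$$J(\xi)=\int\rho(x)\int_0^1\xi\big(x+t(Tx-x)\big)\cdot(Tx-x)\,dt\,dx,$$
where $Tx-x$ is the shortest displacement. Since $T_\#\rho=\nu$, we have $\int\bar\phi\,\sigma=\mathbb EJ(\nabla\bar\phi)$.

Take a partition of unity consisting of $O(b^{-d})$ functions, each $C/b$-Lipschitz and supported in a ball of radius $b$. Let $\chi$ be one of them, supported in $B(x_0,b)$, and put $\xi=\chi\nabla\bar\phi$. Then $|\xi|\le1$ and $\operatorname{Lip}(\xi)\le C/r$.

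For displacements of length at most $R$, the inner integral in $J(\xi)$ is bounded by $R$ and is $\Lambda$-Lipschitz in the endpoint. It vanishes unless $x\in B(x_0,b+R)$. Thus, w.o.p.,
$$|D_yJ(\xi)|\preceq\int_{B(x_0,b+R)}(\Theta+rw).$$
By Lemmas 4 and 7, this is $\preceq b/n$, and it is negligible unless $|y-x_0|\le\Lambda b$.

Let $\mathbb E_t$ denote expectation under intensity $np_t$, where $p_t=\exp(tv+(1-t)v(x_0))$ and $0\le t\le1$. Each $p_t$ satisfies the hypotheses of Lemma 5. Differentiating the Poisson likelihood and using (4),
$$\Big|\frac d{dt}\mathbb E_tJ(\xi)\Big|=\Big|\int\big(v(y)-v(x_0)\big)\,\mathbb E_tD_yJ(\xi)\;np_t(y)\,dy\Big|\preceq\varepsilon b^{d+2}.$$
At $t=0$, the vector measure $\mathbb E_0J$ is translation invariant, so it is a constant vector times Lebesgue measure. Invariance under $x\mapsto-x$ forces that vector to vanish. Therefore $|\mathbb EJ(\xi)|\preceq\varepsilon b^{d+2}$.

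Summing over the partition and adding (10) gives $\|p-\mathbb E\rho\|_*\preceq\varepsilon b^2+\lambda r^2$. The three steps prove the upper bound.

**Lower bound.** It suffices to obtain each term of (3) separately. Theorem 2(b) gives the third.

For the first, suppose $\varepsilon>0$. If $\lambda\le r^{-1/2}$, apply Theorem 2(a) to $u=\frac\varepsilon{2\pi}\cos(2\pi x_1)+\text{const}$ to obtain $c\varepsilon b^2$. For larger $\lambda$, the third term dominates the first.

If $\lambda r>L^{-A}$, the second term is $\preceq\lambda r^2$. Otherwise take $\mu=P=U$, so that Section 6.4 applies with $\varepsilon=0$, and use a Poisson sample. With $e_k(x)=e^{2\pi ik\cdot x}$, define the random, real, mean-zero function
$$\phi=\sum_{0<|k|\le K}\nu(e_{-k})\,e_k.$$
By (9) and Lemma 7, $|\mathbb ED_y\rho(e_k)-e_k(y)/n|\le\Lambda Kb/n$ for $0<|k|\le K$. Choose $K=1/(2\Lambda b)$, so that $1\le K\le1/r$. Formula (4) gives
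$$\mathbb E\int\phi\,(\rho-1)=\sum_{0<|k|\le K}\int e_{-k}(y)\,\mathbb ED_y\rho(e_k)\,dy\ge cK^d/n.$$

Each $\partial_j\phi(x)$ is a centred Poisson sum with variance at most $CK^{d+2}/n$. Its summands are bounded by $CK^{d+1}/n\le CK^{1+d/2}n^{-1/2}$. Bernstein's inequality on a polynomially fine net shows that $\operatorname{Lip}(\phi)\preceq K^{1+d/2}n^{-1/2}$ w.o.p. Consequently
$$\mathbb E\|\rho-1\|_*\succeq n^{-1/2}K^{d/2-1}\succeq n^{-1/2}b^{1-d/2}.\qquad∎$$

### 6.6 Proof of Theorem 3

For $d\le6$, the stated choice of $\lambda$ gives $b=n^{-1/(d+2)}$. The first two terms of (3) then equal $n^{-2/(d+2)}$, and the third is no larger. For $d\ge6$, the choice $\lambda=r^{-1/2}$ makes the first and third terms equal to $r^{3/2}$, and the second is no larger.

For $P=U$ and $\mu\ne U$, apply Theorem 2(a) when $\lambda\le r^{-1/2}$ and Theorem 2(b) otherwise. This gives the lower bound $c_\mu r^{3/2}$ for every $\lambda>0$.

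The remaining lower bound follows from the known minimax rate. We recall its standard proof to confirm that it holds for $\mathcal P_1$ on the torus. Put $s=1/\lceil n^{1/(d+2)}\rceil$.

The estimator $\hat P*\vartheta_s$ has bias at most $Cs^2$, by the identity in (10). Its expected fluctuation is at most $Cn^{-1/2}\|\vartheta_s\|_{2d/(d+2)}\le Cs^2$.

Conversely, take $\mu=U$ and divide $\Omega$ into $s^{-d}$ cubes. Let $\varphi_j$ be rescaled copies of a fixed smooth, nonzero, mean-zero bump, one supported inside each cube. For small $c$, the densities $P_\zeta=1+cs\sum_j\zeta_j\varphi_j$ with $\zeta_j=\pm1$ belong to $\mathcal P_1$. Testing against signed sums of the bumps shows that every probability measure $Q$ satisfies
$$W_1(P_\zeta,Q)\ge cs\sum_j|(P_\zeta-Q)(\varphi_j)|.$$
Flipping $\zeta_j$ changes $P_\zeta(\varphi_j)$ by order $s^{d+1}$, while the Kullback–Leibler divergence between the two sample laws is at most $Cns^{d+2}\le C$. Assouad's two-point argument, applied to each coordinate, gives worst-case error at least $cs^2$ for every procedure. ∎
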